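# Convexity of Mutual Information along the Heat and Ornstein–Uhlenbeck Flows under a Poincaré Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convexity in time of mutual information along Fokker–Planck flows with a convex quadratic potential in $\mathbb R^n$, that is, the heat flow and the Ornstein–Uhlenbeck flows. We assume only that the initial distribution has a finite Poincaré constant $C_P$. Along the heat flow, we prove that after a time of order $C_P\log(2n)$ mutual information is convex, and the density is strongly log-concave at the current state with high probability. Along Ornstein–Uhlenbeck flows the waiting time is doubly logarithmic in $n$ when $C_P$ and the confinement rate are fixed. The main step is a high-probability bound on the posterior covariance in a Gaussian channel at low signal-to-noise ratio, which needs no log-concavity. The logarithm is necessary for the log-concavity statement. The Poincaré inequality cannot be replaced by a tail condition: for some uniformly sub-Gaussian inputs, convexity along the heat flow fails at a time of order $n^{1/4}$.

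## I. Introduction

A Fokker–Planck (FP) flow defines a channel from the initial state $X_0$ to the current state $X_t$ [1]. The mutual information $I(t)=I(X_0;X_t)$ decreases in time. It is convex when the rate of information loss also decreases. Convexity therefore excludes a threshold at which information is suddenly lost.

Wibisono and Jog proved that $I$ is convex along the heat flow for log-concave inputs [2], and along the Ornstein–Uhlenbeck (OU) flow for sufficiently strongly log-concave inputs [3]. Zou, Fan, Gao and Wang [4] treated a class of nonquadratic potentials $V$. Their criterion is that $e^{V/2}\mu_t$ be log-concave, where $\mu_t$ is the density of $X_t$. They asked what happens for inputs that are not log-concave.

For the heat and OU flows, eventual convexity is known if the input is bounded, or has finite fourth moment and Fisher information [2], [3]. The waiting times in these results grow quickly with the dimension. For an input with identity covariance they are at least of order $n$ along the heat flow, and $\log n$ along the standard OU flow. The effect of dimension is raised as an open question in [2].

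In this paper we show that the waiting time is controlled by isoperimetry, for every convex quadratic potential. Our first main result concerns a Gaussian channel whose input has a small Poincaré constant $\theta$. The posterior covariance is then at most $48\theta$, outside an event of probability $Cn^{3/2}e^{-1/(32\theta)}$. As a consequence, the criterion of [4] holds at the random point $X_t$ with high probability, even for inputs whose density never becomes log-concave.

Our second main result is that $I$ is convex after time $C\,C_P\log(2n)$ along the heat flow. For bounded $C_P$, this lowers the waiting times above from $n$ to $\log n$, and from $\log n$ to $\log\log n$. We also construct mixtures of centered Gaussians, with covariances between $\mathrm{Id}$ and $2\,\mathrm{Id}$, whose waiting times are at least of order $n^{1/4}$ and $\log n$ respectively.

Posterior covariance bounds are central to Eldan's stochastic localization [5]. For isotropic log-concave inputs they are known up to signal-to-noise ratio $c/\log n$; see [6], [7], and [8] for the recent proof of the Kannan–Lovász–Simonovits conjecture. Those arguments control the third moments of the posterior through its log-concavity, which is unavailable here. High-probability covariance bounds for spin glasses have been used to prove weak Poincaré inequalities [9]. Our result goes in the opposite direction. The closest result we know under a Poincaré inequality alone is the maximal correlation bound of Klartag and Ordentlich [10]. It is the case $k=1$ of Theorem 1, with a better constant.

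Our method draws on three earlier ideas. Expanding an estimator in Hermite polynomials of the noise comes from low-degree estimation [11], which Li and Zadik have connected with functional inequalities [12]. Iterating the Poincaré inequality on polynomials appears in [13]. The exponential weights are in the style of Combes and Thomas [14]. For polynomial approximation of the posterior mean in scalar channels, see [15].

Section II describes the flows. Section III gives the results on the posterior and on log-concavity. Section IV gives the convexity theorem and the lower bounds, and Section V lists open problems. The longer proofs are in the Appendices.

## II. The FP Flow with a Quadratic Potential

Throughout, $c,C>0$ are universal constants that may change from line to line. We write $|\cdot|$ for the Euclidean (Hilbert–Schmidt) norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm.

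**Definition 1.** The Poincaré constant $C_P(X)$ is the least constant such that
$$\operatorname{Var}\varphi(X)\le C_P(X)\,\mathbb E|\nabla\varphi(X)|^2$$
for all $C^1$ functions $\varphi$ with $\mathbb E\varphi(X)^2<\infty$.

We use the following standard facts [16]. If $C_P(X)<\infty$, then all moments of $X$ are finite, and $\mathbb E|X-\mathbb EX|^p\le C_p\,(nC_P(X))^{p/2}$. For a matrix $B$ we have $C_P(BX)\le\|B\|_{\rm op}^2C_P(X)$. The constant of a product measure is the largest constant of its factors. The standard exponential law has constant $4$.

Let $V(x)=\frac12x^\top Hx$ with $H\succeq0$, and let $\alpha\ge0$ be the smallest eigenvalue of $H$. Consider
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t,\qquad \partial_t\mu_t=\Delta\mu_t+\nabla\cdot(\mu_t\nabla V).$$
The case $H=0$ is the heat flow, and $H\succ0$ is an OU flow.

**Assumption 1.** $X_0$ is not constant, and $C_P:=C_P(X_0)<\infty$.

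This covers measures with a log-Sobolev inequality, Lipschitz images of Gaussian vectors, and their bounded perturbations. No density is required.

Define
$$S=H(e^{2tH}-\mathrm{Id})^{-1},\qquad M=H+S,\qquad \theta_t=C_P\|S\|_{\rm op}=\frac{\alpha\,C_P}{e^{2\alpha t}-1},$$
where $h/(e^{2th}-1)$ is read as $1/(2t)$ at $h=0$. Solving the equation gives
$$Y:=M^{1/2}X_t=U+Z,\qquad U=S^{1/2}X_0,\qquad C_P(U)\le\theta_t,\tag{1}$$
where $Z$ is standard Gaussian and independent of $U$. Put $A=\operatorname{Cov}(U\mid Y)$. Differentiating the Gaussian kernel twice gives
$$-\nabla^2\log\mu_t(X_t)=M^{1/2}(\mathrm{Id}-A)M^{1/2}.\tag{2}$$

## III. Posterior Covariance and Log-Concavity

### A. The Gaussian Channel

In this subsection $U$ is any random vector in $\mathbb R^n$ with $C_P(U)\le\theta$. As above, $Y=U+Z$ and $A=\operatorname{Cov}(U\mid Y)$. Let $\mathcal P_k$ be the space of polynomials in $Y$ of degree less than $k$.

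**Theorem 1.** For every $f$ with $\mathbb Ef(U)^2<\infty$ and every $k\ge1$,
$$\min_{q\in\mathcal P_k}\mathbb E\big(\mathbb E[f(U)\mid Y]-q\big)^2\le(4\theta k)^k\operatorname{Var}f(U).$$

*Proof.* See Appendix A. ∎

For small $\theta$, every posterior mean is thus a polynomial of degree $O(1/\theta)$ up to a relative error $e^{-c/\theta}$, in any dimension.

**Theorem 2.** If $\theta\le1/32$, then
$$\mathbb P\big(\|A\|_{\rm op}\ge48\theta\big)\le Cn^{3/2}e^{-1/(32\theta)}.$$

*Proof.* See Appendix B. ∎

The bound extends to the whole path of stochastic localization.

**Corollary 1.** Let Assumption 1 hold, and let $\Gamma_s=\operatorname{Cov}(X_0\mid sX_0+B_s)$ for an independent standard Brownian motion $B$. If $0<s_0\le1/(32C_P)$, then
$$\mathbb P\Big(\sup_{s\le s_0}\|\Gamma_s\|_{\rm op}\ge49\,C_P\Big)\le Cn^5e^{-1/(64s_0C_P)}.$$

*Proof.* See Appendix C. ∎

### B. Log-Concavity at the Current State

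Under Assumption 1 the density need not become log-concave at any time. For example, take $\mu_0\propto e^{-|x|}(2+\cos x)$ on $\mathbb R$, a bounded perturbation of the Laplace law. Along the heat flow, $e^x\mu_t(x)$ is asymptotic to a nonconstant periodic function as $x\to\infty$. So $\mu_t$ is never log-concave. (Fast decay of the tails does not give uniform Hessian bounds either [17].) Log-concavity does hold at the points that the process typically visits.

**Corollary 2.** Let Assumption 1 hold and let $\theta_t\le1/96$. With probability at least $1-Cn^{3/2}e^{-1/(32\theta_t)}$,
$$\tfrac12\nabla^2V\preceq(1-48\theta_t)M\preceq-\nabla^2\log\mu_t(X_t)\preceq M.$$

*Proof.* Combine (1), (2) and Theorem 2, and use $M\succeq H$. ∎

For the heat flow, time inversion identifies $sX_{1/(2s)}$ with the process $sX_0+B_s$. Corollary 1 then gives a pathwise statement. If $T\ge49C_P$, then with probability at least $1-Cn^5e^{-T/(32C_P)}$,
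$$-\nabla^2\log\mu_t(X_t)\succeq\frac{1}{4t}\,\mathrm{Id}\qquad\text{for all }t\ge T.$$

## IV. Convexity of Mutual Information

### A. The Second Derivative

The following identity is the second derivative formula of [3], [4], written in the coordinates (1).

**Lemma 1.** Under Assumption 1,
$$I''(t)=2\,\mathbb E\big[\operatorname{tr}(M(M+S)A)-\operatorname{tr}(MAMA)\big].$$

*Proof.* Choose coordinates in which $H$ is diagonal, and put $\Gamma=\operatorname{Cov}(X_0\mid Y)$. As a function of the diagonal entries $S_i$, mutual information has gradient $\frac12\mathbb E\Gamma_{ii}$ and Hessian $-\frac12\mathbb E\Gamma_{ij}^2$ [18]. Apply the chain rule with $S_i'=-2S_iM_i$, $S_i''=4S_iM_i(M_i+S_i)$ and $A_{ij}=\sqrt{S_iS_j}\,\Gamma_{ij}$. ∎

The exceptional event in Theorem 2 contributes to the negative term, and the positive term may be arbitrarily small. We therefore need an estimate that is relative to the variance of the input.

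**Lemma 2.** Let $Y=U+Z$ with $C_P(U)\le\theta\le1/32$. Let $Q\succeq\mathrm{Id}$ be symmetric with $C_P(QU)\le1$, and put $\sigma^2=\mathbb E|Q(U-\mathbb EU)|^2$. Then
$$\mathbb E\operatorname{tr}(Q^2A)\ge(1-4\theta)\sigma^2,\qquad \mathbb E|QA|^2\le\big(11\theta+Cne^{-1/(32\theta)}\big)\sigma^2.$$

*Proof.* See Appendix D. ∎

### B. The Time to Convexity

**Theorem 3.** There is a universal constant $C$ with the following property. Let $V(x)=\frac12x^\top Hx$ with $H\succeq0$, and let Assumption 1 hold. Then $I''(t)>0$ for all $t\ge t_*$, where
$$t_*=\begin{cases}C\,C_P\log(2n),&\alpha=0,\\[3pt] \dfrac1{2\alpha}\log\big(1+2C\alpha\,C_P\log(2n)\big),&\alpha>0.\end{cases}$$

*Proof.* See Appendix E. ∎

The next result shows the role of the logarithm and of the hypothesis.

**Theorem 4.**

1. Let $\frac12\le t\le c\log n$. There is a product input in $\mathbb R^n$ with $C_P\le4$ such that, along the heat flow, $\nabla^2\log\mu_t(X_t)$ has a positive eigenvalue with probability at least $\frac12$.
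2. For every sufficiently large $n$ there is a finite mixture of centered Gaussians in $\mathbb R^n$, all with covariance between $\mathrm{Id}$ and $2\,\mathrm{Id}$, with the following property. Along the heat flow, $I''(t)<0$ for some $t\ge cn^{1/4}$. Along the OU flow with $H=\mathrm{Id}$, $I''(t)<0$ for some $t\ge\frac18\log n-C$.

*Proof.* See Appendix F. ∎

By part 1, the time $C_P\log n$ at which Corollary 2 takes effect along the heat flow has the optimal order. The inputs in part 2 have sub-Gaussian variance proxy at most $2$ and Fisher information at most $n$. So neither these quantities nor the covariance can replace $C_P$ in Theorem 3.

## V. Discussion and Future Work

For convex quadratic potentials, a Poincaré inequality for the input gives convexity of mutual information after a short wait, together with log-concavity at typical points. Sub-Gaussian tails alone do not give such a bound.

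Two questions remain open. First, we have not shown that the logarithm is necessary in Theorem 3. It is necessary for log-concavity at the current state, but convexity depends only on an average over directions, and a dimension-free waiting time is possible. Second, our proofs use the Gaussian transition kernel, so they do not cover the nonquadratic potentials of [4]. An extension would need a substitute for the Hermite degree.

## Appendix A. Proof of Theorem 1

We regard random variables as functions $h(u,z)$ of $(U,Z)$, possibly vector-valued, with the $L^2$ inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $\Pi=\mathbb E[\,\cdot\mid Y]$, and let $P_k$ be the orthogonal projection onto $\mathcal P_k$. Both act on each coordinate.

Let $\phi$ be the standard Gaussian density, and let $\mathrm{He}_j=(-1)^j\nabla^j\phi/\phi$ be the Hermite tensors. For $\omega>0$ put
$$h_j(u)=\mathbb E[h(u,Z)\,\mathrm{He}_j(Z)],\qquad \|h\|_\omega^2=\sum_{j\ge0}\frac{\omega^j}{j!}\,\mathbb E|h_j(U)|^2.$$
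Subscripts on norms in Appendices A and B always denote this weight. Parseval's identity gives $\|h\|_1=\|h\|$, and $|\langle h,h'\rangle|\le\|h\|_\omega\|h'\|_{1/\omega}$.

Let $\bar h(z)=\mathbb Eh(U,z)$, so that $\bar h_j=\mathbb Eh_j(U)$. The functions $\bar h$ and $h-\bar h$ are orthogonal for every weight. If $h$ is a polynomial of degree at most $k$ in $z$, then
$$\|h-\bar h\|_\omega^2\le\theta\|\nabla_uh\|_\omega^2,\qquad \|\nabla_zh\|_\omega^2\le\frac k\omega\|h\|_\omega^2.\tag{3}$$
The first bound is the Poincaré inequality for each entry of each $h_j$. The second follows from $(\nabla_zh)_j=h_{j+1}$.

If $g$ is a square-integrable function of $Y$, then $g*\phi$ is smooth, by the Cauchy–Schwarz inequality, and $g_j=\nabla^j(g*\phi)$. Hence
$$\nabla g_j=g_{j+1}.\tag{4}$$

The map $q\mapsto\bar q=\mathbb Eq(U+\cdot)$ preserves the top-degree part of a polynomial. It is therefore a bijection from $\mathcal P_k$ onto the polynomials in $z$ of degree less than $k$. Finally, let $D=\nabla_u-\nabla_z$. This is differentiation in $u$ at fixed $y=u+z$, so it annihilates $\mathcal P_k$.

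In the next two lemmas we assume
$$\kappa\ge1,\qquad 4\theta k\kappa\le1.\tag{5}$$
Then $\theta k/\omega\le\frac14$ for both $\omega=\kappa$ and $\omega=1/\kappa$.

**Lemma 3.** Let $f(u,z)$ be a polynomial of degree less than $k$ in $z$. Let $q\in\mathcal P_k$ satisfy $\bar q=\bar f$. Then
$$\|f-q\|_\omega\le2\sqrt\theta\,\|Df\|_\omega\qquad\text{for }\omega\in\{\kappa,1/\kappa\}.$$

*Proof.* The difference $r=f-q$ has $\bar r=0$ and $\nabla_ur=Df+\nabla_zr$. By (3),
$$\|r\|_\omega\le\sqrt\theta\,\|Df\|_\omega+\tfrac12\|r\|_\omega.\qquad∎$$

**Lemma 4.**

1. For $g\in\mathcal P_k$, scalar or vector-valued,
$$\|g\|_\kappa\le2\sup\{\langle g,q\rangle:\ q\in\mathcal P_k,\ \|q\|_{1/\kappa}\le1\}.$$
In particular, $\|P_kh\|_\kappa\le2\|h\|_\kappa$.
2. We have $\|(\Pi-P_k)h\|\le2\kappa^{-k/2}\|h\|_\kappa$. If $h$ depends only on $u$, then $\|(\Pi-P_k)h\|\le\kappa^{-k/2}\|h\|$.

*Proof.* For $q\in\mathcal P_k$ we have $\nabla_uq=\nabla_zq$. So (3) gives, for $\omega\in\{\kappa,1/\kappa\}$,
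$$\|q-\bar q\|_\omega^2\le\tfrac14\|q\|_\omega^2,\qquad \|\bar q\|_\omega^2\ge\tfrac34\|q\|_\omega^2.\tag{6}$$

For part 1, choose $q\in\mathcal P_k$ with $\bar q_j=\kappa^j\bar g_j$. Then $\langle\bar g,\bar q\rangle=\|\bar g\|_\kappa\|\bar q\|_{1/\kappa}$. By (6),
$$\langle g,q\rangle=\langle\bar g,\bar q\rangle+\langle g-\bar g,q-\bar q\rangle\ge\big(\tfrac34-\tfrac14\big)\|g\|_\kappa\|q\|_{1/\kappa}.$$
The bound on $P_kh$ follows from $\langle P_kh,q\rangle=\langle h,q\rangle$.

For part 2, let $g=(\Pi-P_k)h$. It is a function of $Y$ orthogonal to $\mathcal P_k$. Let $g^<$ be its part of Hermite degree less than $k$, and put $a=\|g^<\|_{1/\kappa}$ and $b=\|\overline{g^<}\|_{1/\kappa}$. The Poincaré inequality, (4) and (5) give
$$a^2-b^2\le\theta\sum_{j<k}\frac{\kappa^{-j}}{j!}\,\mathbb E|g_{j+1}(U)|^2\le\tfrac14\big(a^2+\kappa^{-k}\|g\|^2\big).\tag{7}$$
Choose $q\in\mathcal P_k$ with $\bar q_j=\kappa^{-j}\bar g_j$ for $j<k$. Then $\|\bar q\|_\kappa=b$, and (6) gives $\|q-\bar q\|_\kappa^2\le b^2/3$. Therefore
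$$0=\langle g,q\rangle=\langle g^<,q\rangle\ge b^2-\frac b{\sqrt3}\sqrt{a^2-b^2}.$$
Thus $b^2\le(a^2-b^2)/3$, that is, $a^2\le\frac43(a^2-b^2)$. With (7) this yields
$$a^2\le\tfrac12\kappa^{-k}\|g\|^2,\qquad\text{and hence}\qquad\|g\|_{1/\kappa}^2\le\tfrac32\kappa^{-k}\|g\|^2.$$
The first claim follows from $\|g\|^2=\langle g,h\rangle\le\|g\|_{1/\kappa}\|h\|_\kappa$. If $h$ depends only on $u$, then $\langle g,h\rangle=\langle g^<,h\rangle\le a\|h\|$, which gives the second claim. ∎

To prove Theorem 1, note that it is trivial when $4\theta k>1$. Otherwise apply Lemma 4(2) to $h=f-\mathbb Ef(U)$ with $\kappa=1/(4\theta k)$. ∎

## Appendix B. Proof of Theorem 2

We approximate multiplication by $A$ by an operator on polynomial vector fields whose norm is $O(\theta)$. Fix
$$\kappa=4,\qquad k=\lfloor1/(16\theta)\rfloor-1\ge1.$$
Condition (5) holds for both $k$ and $k+1$.

*Step 1: the operator.* For a vector field $v\in\mathcal P_k^n$, put $f_v=U\cdot v(Y)$. This has degree less than $k$ in $z$, and $Df_v=v$. By Lemma 3 there is $q_v\in\mathcal P_k$ such that $r_v=f_v-q_v$ satisfies
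$$\|r_v\|_\omega\le2\sqrt\theta\,\|v\|_\omega,\qquad\omega\in\{\kappa,1/\kappa\}.$$
Let $\rho_v=r_v-P_{k+1}r_v$. It is orthogonal to $\mathcal P_{k+1}$ and has degree at most $k$ in $z$. By Lemma 4(1),
$$\|\rho_v\|_\kappa\le6\sqrt\theta\,\|v\|_\kappa.\tag{8}$$
Define $Tv=-P_k(Z\rho_v)\in\mathcal P_k^n$.

For $w\in\mathcal P_k^n$ we have $-w\cdot Z=f_w-w\cdot Y$. Both $w\cdot Y$ and $q_w$ lie in $\mathcal P_{k+1}$. Hence
$$\langle w,Tv\rangle=\langle f_w,\rho_v\rangle=\langle r_w,\rho_v\rangle\le12\theta\,\|w\|_{1/\kappa}\|v\|_\kappa.$$
Lemma 4(1) now gives
$$\|Tv\|_\kappa\le24\theta\,\|v\|_\kappa.\tag{9}$$

*Step 2: the error.* Both $f_v-\rho_v$ and $U+Z$ are functions of $Y$. Therefore
$$Av=\operatorname{Cov}(U,f_v\mid Y)=-\operatorname{Cov}(Z,\rho_v\mid Y).$$
Since $P_{k+1}\rho_v=0$, it follows that
$$Av-Tv=-(\Pi-P_k)(Z\rho_v)+(\Pi Z)\,(\Pi-P_{k+1})\rho_v.$$

Write $z=\nabla_z+(z-\nabla_z)$. The second operator raises the Hermite degree by one, and it multiplies the squared $L^2$ norm of a scalar function of pure degree $j$ by $n+j$. Together with (3), this gives
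$$\|Z\rho_v\|_\kappa\le3\sqrt{n+k}\,\|\rho_v\|_\kappa.$$
Also $\|\Pi Z\|\le\sqrt n$. By Lemma 4(2), the Cauchy–Schwarz inequality and (8),
$$\mathbb E|Av-Tv|\le\delta\,\|v\|_\kappa,\qquad\delta=42\cdot2^{-k}\sqrt{\theta(n+k)}.\tag{10}$$

*Step 3: large eigenvalues.* Let $R=R(Y)$ be the spectral projection of $A$ for $[48\theta,\infty)$. Pointwise,
$$48\theta\,|Rv|\le|RAv|\le|RTv|+|Av-Tv|.$$
Let $m$ be the supremum of $\mathbb E|Rv|$ over $v\in\mathcal P_k^n$ with $\|v\|_\kappa\le1$, so that $m\le1$. By (9) and (10), $48\theta m\le24\theta m+\delta$. Thus $m\le\delta/(24\theta)$.

The constant fields $e_1,\dots,e_n$ have norm one, and
$$\mathbf 1_{\{R\ne0\}}\le\operatorname{tr}R=\sum_i|Re_i|^2\le\sum_i|Re_i|.$$
Using $n+k\le n/\theta$ and $k>1/(16\theta)-2$, we obtain
$$\mathbb P(R\ne0)\le nm\le8n^{3/2}\theta^{-1}2^{-1/(16\theta)}.$$
The theorem follows because $(\log2)/16>1/32$. ∎

## Appendix C. Proof of Corollary 1

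By scaling, assume $C_P=1$. Theorem 2 with $U=\sqrt sX_0$ gives, for each $s\le s_0$,
$$\mathbb P(\|\Gamma_s\|_{\rm op}\ge48)\le Cn^{3/2}e^{-1/(32s_0)}.$$
The covariance satisfies the filtering equation [5], [6]
$$d\Gamma_s=K_s\,d\widetilde W_s-\Gamma_s^2\,ds,$$
where $\widetilde W$ is a Brownian motion and $K_s$ is the third central moment tensor of the posterior. Jensen's inequality and the moment bounds of Section II give $\mathbb E|K_s|^4\le Cn^6$ and $\mathbb E|\Gamma_s^2|^4\le Cn^8$.

Divide $[0,s_0]$ into $N$ equal intervals. By the Burkholder–Davis–Gundy inequality, the oscillation of $\Gamma$ on each interval has fourth moment at most $Cn^8/N^2$. Markov's inequality and a union bound show that the probability in the corollary is at most
$$CNn^{3/2}e^{-1/(32s_0)}+Cn^8/N.$$
Take $N=\lceil n^3e^{1/(64s_0)}\rceil$. ∎

## Appendix D. Proof of Lemma 2

Let $f=Q(U-\mathbb EU)$ and $g=\Pi f$. Theorem 1 with $k=1$ gives
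$$\mathbb E\operatorname{tr}(Q^2A)=\sigma^2-\mathbb E|g|^2\ge(1-4\theta)\sigma^2.$$

For the second bound, differentiate the posterior in $y$:
$$\nabla g=QA,\qquad\nabla^2g=\Pi\big[(f-g)\otimes(U-\Pi U)^{\otimes2}\big].$$
Since $Q\succeq\mathrm{Id}$, we have $|U-\Pi U|\le|f-g|$. Hence $\mathbb E|\nabla^2g|^2\le\mathbb E|f-g|^6\le64\,\mathbb E|f|^6$.

The vector $f$ has Poincaré constant at most one, so $\sigma^2\le n$. Apply its Poincaré inequality to $|f|^2$ and $|f|^3$, and use $(\mathbb E|f|^3)^2\le\sigma^2\,\mathbb E|f|^4$. This gives
$$\mathbb E|f|^4\le(\sigma^2+4)\sigma^2,\qquad\mathbb E|f|^6\le(\sigma^2+9)\,\mathbb E|f|^4.$$
Therefore $\mathbb E|\nabla^2g|^2\le Cn^2\sigma^2$.

Let $\tau_k=\sum_{j\ge k}\mathbb E|g_j(U)|^2/j!$ be the Hermite tail of $g$. Parseval's identity for $\nabla g$ and $\nabla^2g$ gives
$$\mathbb E|QA|^2=\sum_{k\ge1}\tau_k,\qquad k(k-1)\,\tau_k\le Cn^2\sigma^2.$$
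Elements of $\mathcal P_k$ have no Hermite component of degree $k$ or more. So Theorem 1 gives $\tau_k\le(4\theta k)^k\sigma^2$.

Put $K=\lfloor1/(4e\theta)\rfloor$ and $L=\lceil ne^{K/2}\rceil$. Since $\tau_k$ is nonincreasing,
$$\sum_{k\le K}\tau_k\le4\theta\sigma^2\sum_{k\ge1}ke^{1-k}\le11\theta\sigma^2,$$
$$\sum_{K<k\le L}\tau_k\le Le^{-K}\sigma^2,\qquad\sum_{k>L}\tau_k\le\frac{Cn^2\sigma^2}{L}.$$
The last two sums are at most $Cne^{-K/2}\sigma^2\le Cne^{-1/(32\theta)}\sigma^2$. ∎

## Appendix E. Proof of Theorem 3

The condition $t\ge t_*$ is equivalent to $\theta_t\le1/(2C\log(2n))$, where $C$ is the constant of the theorem. We take it large enough that $\theta_t\le1/32$.

Let $\lambda$ be the smallest eigenvalue of $M$, and let $Q=M/\lambda\succeq\mathrm{Id}$. We first bound $C_P(QU)$. For an eigenvalue $h$ of $H$, put $x=2th$. The corresponding eigenvalues of $M$ and $S$ are
$$M(x)=\frac{x}{2t(1-e^{-x})},\qquad S(x)=e^{-x}M(x).$$
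The logarithmic derivative of $M(x)$ is $\ell(x)=1/x-1/(e^x-1)$, which satisfies $0\le\ell(x)\le\min(1/2,1/x)$. In particular $\lambda=M(2t\alpha)$. Moreover,
$$\frac d{dx}\log\big(M(x)^2S(x)\big)=3\ell(x)-1\le\tfrac12\mathbf 1_{\{x\le3\}}.$$
It follows that $\|Q^2S\|_{\rm op}\le e^{3/2}\|S\|_{\rm op}$. Hence $C_P(QU)\le5\theta_t\le1$, and Lemma 2 applies.

We have $\operatorname{tr}(MSA)\ge0$ and $\operatorname{tr}(MAMA)\le|MA|^2$. By Lemmas 1 and 2,
$$I''(t)\ge2\lambda^2\,\mathbb E\big[\operatorname{tr}(Q^2A)-|QA|^2\big]\ge2\lambda^2\sigma^2\big(1-15\theta_t-C'ne^{-1/(32\theta_t)}\big),$$
with $C'$ universal. Here $\sigma^2>0$ because $X_0$ is not constant. The last factor is positive when $C$ is large enough. ∎

## Appendix F. Proof of Theorem 4

Write $\tau=2t$ for the noise variance of the heat flow.

*Part 1.* Let $\beta^{-1}=\int_0^\infty e^{4x-x^2/2}dx$, and consider the probability measures
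$$\pi_w\propto\delta_0+\beta e^{wx-x^2/2}\mathbf 1_{\{x>0\}}\,dx.$$
At $w=4$ the two parts have equal mass, and the continuous part has mean at least $4$. So $\pi_4$ has variance at least $4$. By continuity, there is a universal $\eta>0$ such that $\pi_w$ has variance greater than $1$ for $w\in[4,4+\eta]$.

Define $p\le\frac12$ by $p\sqrt\tau/(1-p)=\beta$. Let $\xi=(E-\log(1/p))_+$, where $E$ is standard exponential. Then $C_P(\xi)\le4$, since $\xi$ is a $1$-Lipschitz function of $E$. It equals $0$ with probability $1-p$, and is standard exponential otherwise.

By Bayes' rule, the law of $\xi/\sqrt\tau$ given $\xi+\sqrt\tau Z=y$ is $\pi_w$ with $w=y/\sqrt\tau-\sqrt\tau$. Since $\tau\ge1$, the event $w\in[4,4+\eta]$ has probability at least
$$\tfrac12\,\mathbb P\big(Z-\sqrt\tau\in[4,4+\eta]\big)\ge e^{-C\tau}.$$
Let $X_0$ consist of $n\ge e^{C\tau}$ independent copies of $\xi$. With probability at least $1-e^{-1}$, some diagonal entry of $A$ exceeds $1$. The claim follows from (2).

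*Part 2.* We place a random code in the variances of the coordinates. Let $a$ be uniform on $\{1,2\}$, and let $y$ have density $p_a=N(0,\tau+a)$ given $a$. Put
$$\iota(\tau)=I(a;y),\qquad i=\log\frac{2p_a(y)}{p_1(y)+p_2(y)}.$$
For $\tau\ge1$ we have $|i|\le|\log(p_2/p_1)(y)|\le(1+y^2/\tau)/\tau$. In particular, both values of $a$ have posterior probability at least $c$ when $|y|\le\sqrt\tau$. These bounds and de Bruijn's identity give
$$\mathbb Ei^2\le\frac C{\tau^2},\qquad-\iota'(\tau)=\frac12\,\mathbb E\operatorname{Var}\Big(\frac y{\tau+a}\,\Big|\,y\Big)\ge\frac c{\tau^3}.\tag{11}$$

Draw $N$ independent uniform words $a^1,\dots,a^N\in\{1,2\}^n$. Let $J$ be uniform on $\{1,\dots,N\}$, and let $X_0\sim N(0,\operatorname{diag}a^J)$ given $J$. For a fixed code, put $Y_\tau=X_0+\sqrt\tau Z$ and
$$F(\tau):=I(X_0;Y_\tau)=I(J;Y_\tau)+G(\tau).$$
Here $G(\tau)=I(X_0;Y_\tau\mid J)$ is the average over $J$ of $\frac12\sum_l\log(1+a_l^J/\tau)$. Hence $G''(\tau)\le2n/\tau^3$.

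Let $\Phi(\tau)$ be the average of $I(J;Y_\tau)$ over codes, and let $i_n$ be a sum of $n$ independent copies of $i$. The standard random coding bounds are
$$\mathbb E\min(i_n,\log N)-\log2\le\Phi(\tau)\le\min\big(n\iota(\tau),\log N\big).\tag{12}$$
The upper bound follows from $I(J;Y_\tau\mid\text{code})\le I(a^J;Y_\tau)$ and $I(J;Y_\tau)\le\log N$. For the lower bound, each unsent word has a likelihood ratio of mean one, given the sent word and $Y_\tau$. Jensen's inequality then gives $\Phi\ge\mathbb E\log\frac{Ne^{i_n}}{e^{i_n}+N}$.

Choose
$$\tau_0=\varepsilon n^{1/4},\qquad N=\lceil e^{n\iota(\tau_0)}\rceil,\qquad h=K\tau_0^2/\sqrt n=K\varepsilon^2,$$
where the constants $K$ and $\varepsilon<1$ are fixed below. Assume $h\le1$ and $\tau_0\ge2$. By (11) and (12),
$$\Phi(\tau_0-h)\le n\iota(\tau_0)+\log2,$$
$$\Phi(\tau_0+h)\le n\iota(\tau_0)-cK\sqrt n/\tau_0,$$
$$\Phi(\tau_0)\ge n\iota(\tau_0)-C\sqrt n/\tau_0.$$
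For a large universal $K$, the second difference $\Phi(\tau_0-h)+\Phi(\tau_0+h)-2\Phi(\tau_0)$ is therefore at most $-\sqrt n/\tau_0$. The corresponding second difference of $G$ is at most
$$16nh^2/\tau_0^3=16K^2\varepsilon^2\sqrt n/\tau_0.$$

Take $\varepsilon=1/(8K)$ and $n$ large. The second difference of $F$ is then negative on average, so it is negative for some code. For that code, $F''(\tau)<0$ at some $\tau\in[\tau_0-1,\tau_0+1]$.

Along the heat flow $I(t)=F(2t)$, which proves the first claim. Along the OU flow with $H=\mathrm{Id}$ we have $I(t)=F(\tau(t))$ with $\tau(t)=e^{2t}-1$. Since $F'\le0$ and $\tau''>0$, we get $I''\le(\tau')^2F''<0$ at the time $t=\frac12\log(1+\tau)\ge\frac18\log n-C$. ∎
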